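\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\eps}{\epsilon}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1:}}

\title{How Large Must a Prediction Be\\ When Advertiser Capacities Change?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
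We study fractional online capacitated matching with $n$ advertisers and adversarial arrival order, where a prediction is computed from past data before the current capacities are announced. Lavastida, Moseley, Ravi and Xu showed that one predicted weight per advertiser is near-optimal up to a loss of twice the $\ell_1$ change in impressions and capacities. We ask how far the dependence on capacities can be improved by any prediction and any online algorithm.

If capacities may change arbitrarily, then predictions of $n^{2-\kappa/\log\log n}$ bits, for an absolute constant $\kappa$, cannot beat the ratio $1-1/e+o(1)$, which needs no prediction. This holds even if the impression sequence repeats exactly and every impression can be matched. The exponent is tight: for polynomially many impressions and constant $\eps$, a prediction of $\widetilde O(n^2)$ bits gives ratio $1-\eps$ for all capacity vectors, up to a loss equal to the change in impressions. For the coefficient of the capacity change, the weights achieve $1$, and every constant below $1$ requires $\Omega(n^2)$ bits once $\eps$ is small enough.
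\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm that receives a learned prediction can do better than worst-case analysis allows~\cite{LV,LLMV}. A typical guarantee is a near-optimal value minus a term that measures how much the input differs from the data behind the prediction.

In ad delivery, the prediction comes from past traffic and has to remain useful after advertisers revise their budgets. The revised budgets are announced before the first impression arrives, so one might expect a well-designed prediction to absorb them at no cost. This paper shows that absorbing them takes a prediction whose size is essentially quadratic in the number of advertisers.

\runin{Capacitated Online Matching} There is a set $A$ of $n$ advertisers with known capacities $C_a$. A sequence $I$ of $m$ impressions arrives online, and impression $i$ reveals its neighborhood $N_i\subseteq A$. The algorithm must then fix the variables $x_{ia}$ in the program
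\begin{equation}\label{eq:lp}
\max \sum_{i}\sum_{a\in N_i}x_{ia}
\quad\text{s.t.}\quad
\sum_{a\in N_i}x_{ia}\le 1\ \ \forall i,\qquad
\sum_{i:\,a\in N_i}x_{ia}\le C_a\ \ \forall a,\qquad x\ge 0 .
\end{equation}
Without predictions the optimal competitive ratio is $1-1/e$, and water-filling attains it~\cite{KVV,KP,MSVV}.

\runin{Proportional Weights and Changing Capacities} The proportional weights algorithm (PW) gives each advertiser a weight and splits every impression among its neighbors in proportion to their weights. Agrawal, Zadimoghaddam and Mirrokni~\cite{AZM} proved that every instance has $(1-\eps)$-approximate weights. For constant $\eps$ these take $O(n\log\log n)$ bits in total.

Lavastida, Moseley, Ravi and Xu~\cite{LMRX} use weights computed on a past instance to serve the current one. Extending their result for fixed capacities~\cite{Learnable}, they prove
\begin{equation}\label{eq:source}
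\alg\ \ge\ (1-\eps)\opt-2\eta_I-2\eta_A .
\end{equation}
Here $\eta_I$ is the $\ell_1$ change in the number of impressions of each type, and $\eta_A$ is the $\ell_1$ change in the capacities.

The two error terms have different origins. Future impressions are unknown to the algorithm, whereas it sees the new capacities in advance. It could rescale the weights, combine them with water-filling, or store a few more numbers per advertiser. Can any such method remove the term $\eta_A$, or reduce its coefficient?

\runin{Results} We allow the prediction to be any function of the past instance. The online algorithm is told both capacity vectors and has unlimited time, memory and randomness. Only the length of the prediction is restricted. Our main result is the following threshold.

\begin{theorem}\label{thm:intro}
Fix $\rho\in(1-1/e,1)$, and consider instances with $n$ advertisers and at most $n^{O(1)}$ impressions. Suppose that the past impression sequence is repeated exactly, while the capacities may change arbitrarily. Then the least number of prediction bits that guarantees ratio $\rho$ is $n^{2\pm o(1)}$.
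\end{theorem}

If the predictor also knew the new capacities, $O(n\log\log n)$ bits would suffice. When it does not, a prediction of $n^{1.99}$ bits is asymptotically worth no more than an empty one in the worst case. In more detail, we prove the following.

\begin{itemize}
\item With $n^{2-\kappa/\log\log n}$ bits the ratio is at most $1-1/e+o(1)$. This holds even if all capacities are $0$ or $1$ and both instances have a perfect matching (Theorem~\ref{thm:main}).
\item The constants $2$ in~\eqref{eq:source} can be replaced by $1$. Any smaller constant in front of $\eta_A$ requires $\Omega(n^2)$ bits for small enough $\eps$, even if only one advertiser changes its capacity (Theorem~\ref{thm:slope}).
\item If the impressions repeat and both instances have a perfect matching, PW has coefficient $1/2$. For small enough $\eps$, improving it requires $n^{1+\Omega(1/\log\log n)}$ bits, even if every capacity changes by at most one percent (Theorem~\ref{thm:bounded}).
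\item For constant $\eps$ and polynomially many impressions, $\widetilde O(n^2)$ bits give $\alg\ge(1-\eps)\opt-\eta_I$ for every capacity vector (Theorem~\ref{thm:upper}).
\end{itemize}

The lower bounds place many independent hard instances inside one impression sequence. The new capacities select one of them, after the prediction has been written. Giving each instance its own advertisers would only yield a linear bound, so the instances must share advertisers. For Theorem~\ref{thm:main} they must also share nearly all impressions, since the algorithm would match the irrelevant ones for free. We arrange both with a Ruzsa--Szemer\'edi graph in which every induced matching covers almost all of one side.

\section{Related Work}\label{sec:related}

\noindent\textbf{Algorithms with Predictions:}
Proportional weights were used as predictions for load balancing in~\cite{LLMV}, and for matching and flows in~\cite{Learnable,LMRX}. Compact allocation plans in ad serving~\cite{Chen} likewise store a constant amount of data per contract. Another line of work studies consistency and robustness when the algorithm is given a suggested matching~\cite{JM,CJS,LMP}. The impossibility results there come from predictions that may be wrong. In ours, the predictor knows the future impressions exactly.

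\runin{Advice Complexity}
If nothing changes between the two instances, our model is the advice model. There, beating $1-1/e$ needs $\Omega(n)$ bits~\cite{Mik}. For unit capacities and $m=\Theta(n)$, D\"urr, Konrad and Renault~\cite{DKR} showed that ratio $1-\eps$ needs $\Omega(n\log(1/\eps))$ bits and that $O(n/\eps^5)$ bits suffice. Chowdhury~\cite{Cho} recently found the sharp constants on nested instances. To our knowledge, these linear bounds were the best available for our model. Our Lemma~\ref{lem:info} adapts the direct product technique of Emek et al.~\cite{EFKR} and Mikkelsen~\cite{Mik}. In our version many copies of a problem are revealed in parallel, and only one group of them is scored.

\runin{Streaming and Sketching}
Goel, Kapralov and Khanna~\cite{GKK} introduced the idea of hiding the relevant matching in a Ruzsa--Szemer\'edi graph~\cite{RS} to prove streaming lower bounds; see~\cite{AJX} for recent developments. The closest result is due to Kapralov~\cite{Kap}, who showed that beating $1-1/e$ in a vertex-arrival stream needs $n^{1+\Omega(1/\log\log n)}$ space. A streaming algorithm has limited memory of the past, while our algorithm remembers everything and has limited knowledge of the future.

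Our graphs combine Behrend's equal-norm argument~\cite{Beh} with ideas of Alon, Moitra and Sudakov~\cite{AMS} and Fischer et al.~\cite{FLN}. Liberty et al.~\cite{LMTU} prove related lower bounds for sketches that answer frequency queries without seeing the data again. Our upper bound samples at each scale of the optimum and treats high degrees separately, as do sketches for coverage problems~\cite{BEM,MV}. Its union bound over weight vectors follows~\cite{LMRX}.

\section{Preliminaries}

An instance is a pair $\cI=(I,C)$, where $I$ is a sequence of impressions and $C\in\mathbb{Z}_{\ge0}^A$. We write $\opt(\cI)$ for the value of~\eqref{eq:lp}, and $C(B)=\sum_{a\in B}C_a$. An instance is \emph{perfect} if $\opt(\cI)=|I|=C(A)$.

The past instance is $\hat\cI=(\hat I,\hat C)$ and the current one is $\cI=(I,C)$. The type of an impression is its neighborhood. We let $\eta_I$ be the $\ell_1$ distance between the vectors of type counts of $I$ and $\hat I$, and we let $\eta_A=\|C-\hat C\|_1$.

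\begin{definition}
A \emph{$b$-bit scheme} consists of a predictor and an online algorithm. The predictor maps $\hat\cI$ to a string $P\in\{0,1\}^b$. The algorithm receives $P$, $\hat C$ and $C$, and then builds a feasible solution of~\eqref{eq:lp} as the impressions of $I$ arrive. The two may share random bits. We write $\alg$ for the expected value of the solution and $\opt$ for $\opt(\cI)$.
\end{definition}

In all our lower bounds, $I=\hat I$ as sequences and $|I|=O(n)$. The bounds also cover integral algorithms, since integral solutions are feasible for~\eqref{eq:lp}.

\runin{Proportional Weights}
For positive weights $\alpha$ and $a\in N_i$, let $x_{ia}(\alpha)=\alpha_a/\sum_{a'\in N_i}\alpha_{a'}$. Allocations beyond a capacity are discarded, so PW has value
\[
R(\alpha,\cI)=\sum_{a\in A}\min\Big\{C_a,\ \sum_{i:\,a\in N_i}x_{ia}(\alpha)\Big\}.
\]

\begin{theorem}[\cite{AZM}; see also {\cite[Section 3]{LMRX}}]\label{thm:azm}
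Let $\eps\in(0,1/2]$ and $n\ge2$. There is $T=O(\eps^{-2}\log(n/\eps))$ such that the following holds for every set of at most $n$ advertisers. There is a set $\cA$ of at most $T^n$ weight vectors such that, for every instance $\cI$, some $\alpha\in\cA$ satisfies $R(\alpha,\cI)\ge(1-\eps)\opt(\cI)$. Such an $\alpha$ can be computed in polynomial time.\footnote{The set $\cA$ is a geometric grid. To accommodate zero capacities, compute weights for the other advertisers and give those of capacity zero a weight at most $\eps/n$ times the smallest one. The other loads shrink by a factor of at most $1+\eps$, which is absorbed by rescaling $\eps$.}
\end{theorem}

\noindent\textbf{Ruzsa--Szemer\'edi Graphs:}
An \emph{$(r,t)$-RS graph} is a bipartite graph on $X\cup Y$ whose edge set is a disjoint union of induced matchings $M_1,\dots,M_t$, each with $r$ edges. Induced means that every edge joining two vertices covered by $M_u$ belongs to $M_u$. We write $X_u\subseteq X$ for the vertices of $X$ covered by $M_u$, and $\phi_u(x)$ for the partner of $x\in X_u$.

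\section{Small Predictions under Arbitrary Capacities}\label{sec:main}

This section proves the lower bound in Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ such that the following holds as $n\to\infty$. For every $b$-bit scheme with $b\le n^{2-\kappa/\log\log n}$, there are perfect instances $(I,\hat C)$ and $(I,C)$ with $|I|\le n$ and $\hat C,C\in\{0,1\}^A$ on which
\[
\alg\le(1-1/e+o(1))\,\opt .
\]
\end{theorem}

Small capacities are not the cause of the hardness. Multiply all capacities by an integer $k$ and repeat every impression $k$ times in a row. Averaging over the repetitions turns a scheme for these instances into one for the original instances, with the same ratio. Hence the theorem also holds with capacities in $\{0,k\}$.

Our instances are assembled from small random pieces.

\begin{definition}
A \emph{gadget} $\Gamma$ has impressions $1,\dots,g$, arriving in this order, and $g$ advertisers of unit capacity. The advertisers are divided into an \emph{old} set $O$ and a \emph{new} set $F$. Impression $j$ has fixed neighbors in $O$ and a random set $Z^j\subseteq F$ of new neighbors. The sets $Z^1,\dots,Z^g$ may be correlated, and every outcome must admit a perfect matching.

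Let $\val(\Gamma)$ be the supremum of the expected value of a randomized online fractional algorithm that knows the distribution. Let $\loss(\Gamma)=g-\val(\Gamma)$.
\end{definition}

We use two gadgets. The \emph{triangle} $\mathrm{Tri}_g$ is the hard instance of~\cite{KVV}. It has $O=\emptyset$, $F=[g]$ and $Z^j=\{\pi(j),\dots,\pi(g)\}$ for a uniformly random permutation $\pi$.

The \emph{fork} $\mathrm{Fork}_K$ has $O=\{o_1,\dots,o_K\}$, $F=\{f\}$ and $g=K+1$. Impression $1$ is adjacent to all of $O$, and impression $k+1$ is adjacent to $o_k$. For one uniformly random $J\in[K]$, impression $J+1$ is also adjacent to $f$. A perfect matching must send impression $1$ to $o_J$.

\begin{lemma}\label{lem:gadgets}
We have $\loss(\mathrm{Tri}_g)\ge g/e-1$ and $\loss(\mathrm{Fork}_K)\ge1-1/K$.
\end{lemma}

The central step attaches an independent copy of a gadget to every edge of an RS graph. A change of capacities then activates the copies on one induced matching.

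\begin{lemma}\label{lem:lift}
Let $\Gamma$ be a gadget, and suppose there is an $(r,t)$-RS graph on $X\cup Y$. For every $b$-bit scheme there are perfect instances $(I,\hat C)$ and $(I,C)$ with $g|X|$ impressions, $g|X|+|F||Y|$ advertisers, capacities in $\{0,1\}$ and $\eta_A=2r|F|$, on which
\[
\opt-\alg\ \ge\ r\Big(\loss(\Gamma)-g\sqrt{b/(rt)}\Big).
\]
\end{lemma}

The algorithm sees the edges of the inactive copies as well, and the prediction might encode one copy in terms of the others. The proof handles this by conditioning on everything revealed so far. To reach $1-1/e$ we need $r$ to be almost $|X|$, which part (a) of the next lemma provides. Part (b) is a variant of the construction in~\cite{FLN} and is used in Section~\ref{sec:similar}.

\begin{lemma}\label{lem:rs}
For all large $N$ there are $(r,t)$-RS graphs with $|X|,|Y|\le N$ of each of the following kinds.
\begin{enumerate}
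\item[(a)] $r\ge(1-o(1))|X|$ and $rt\ge N^{2-O(1/\log\log N)}$.
\item[(b)] $r=|X|/8$, $|Y|\le3|X|$ and $rt\ge N^{1+\Omega(1/\log\log N)}$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:lift} to the triangle and the graph in part (a). The full proofs are in Appendix~\ref{app:main}.

\section{Optimality of Proportional Weights on Similar Instances}\label{sec:similar}

In Theorem~\ref{thm:main} almost all of the capacity moves. We now turn to moderate changes, which are the regime of~\eqref{eq:source}. We first tighten that guarantee by counting increases and decreases separately.

\begin{proposition}\label{prop:pw}
If $R(\alpha,\hat\cI)\ge(1-\eps)\opt(\hat\cI)$, then
\[
R(\alpha,\cI)\ge(1-\eps)\opt(\cI)-\eta_I-\eta_A .
\]
If moreover $I=\hat I$ and both instances are perfect, then $R(\alpha,\cI)\ge(1-\eps)\opt(\cI)-\eta_A/2$.
\end{proposition}

Both coefficients of $\eta_A$ are optimal among all schemes of near-linear size, although PW ignores the new capacities when it splits an impression.

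\begin{theorem}\label{thm:slope}
For every $c<1$ there are $\eps,\beta>0$ such that, for all large $n$, no scheme with at most $\beta n^2$ bits guarantees
\[
\alg\ge(1-\eps)\opt-c\,\eta_A .
\]
This holds even if $I=\hat I$, $|I|\le n$, and the capacity of only one advertiser changes.
\end{theorem}

In this theorem one large advertiser enters the market. The next one covers the opposite situation, in which every capacity stays close to its past value.

\begin{theorem}\label{thm:bounded}
For every $c<1/2$ and $\delta>0$ there are $\eps,\kappa>0$ such that, for all large $n$, no scheme with at most $n^{1+\kappa/\log\log n}$ bits guarantees
\[
\alg\ge(1-\eps)\opt-c\,\eta_A .
\]
This holds even if $I=\hat I$, $|I|=O(n)$, both instances are perfect, and $|C_a-\hat C_a|\le\delta\hat C_a$ for every $a$.
\end{theorem}

Both proofs use the fork. A unit of new capacity helps only if an earlier impression was sent to the right one of $K$ old advertisers. Which one is right depends on where the new capacity appears, and the prediction cannot store the answer for every possibility. See Appendix~\ref{app:similar} for the proofs.

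\section{Capacity-Independent Predictions of Near-Quadratic Size}\label{sec:upper}

A prediction of nearly quadratic size removes the capacity term completely. Together with Theorem~\ref{thm:main}, the following result gives Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1/2]$, $n\ge2$ and $\hat m=|\hat I|\ge2$. There is a deterministic scheme with
$O\big(\eps^{-3}n^2\log^2(n/\eps)\log\hat m\big)$
bits whose prediction depends only on $\hat I$, and which satisfies
\[
\alg\ge(1-\eps)\opt-\eta_I
\]
for every instance $(I,C)$. Its online algorithm runs in polynomial time.
\end{theorem}

The idea is to store a sample of the impressions and recompute the weights once $C$ is known. A single uniform sample is too coarse when the new capacities make $\opt$ much smaller than $\hat m$. We therefore keep one sample for each scale $V\in\{1,2,4,\dots,2^{\lceil\log_2\hat m\rceil}\}$.

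An advertiser is \emph{heavy} at scale $V$ if it has at least $V/\eps$ neighbors in $\hat I$, and \emph{light} otherwise. Let $H_V$ and $L_V$ be the two sets. When $V$ is close to the optimum, an $\eps$ share of each impression fills all heavy advertisers, so their edges need not be stored.

Let $s$ be the smallest power of two with $s\ge3\eps^{-2}\ln(8(2T)^n)$, where $T$ is from Theorem~\ref{thm:azm}, and let $k_V=\max\{1,V/s\}$. For each scale, the prediction contains $H_V$ and the light neighborhoods of a sample of $\hat I$ taken at rate $1/k_V$. Appendix~\ref{app:upper} shows that a suitable sample exists. Let $\tilde I_V$ consist of $k_V$ copies of each stored neighborhood.

\begin{algorithm}[ht]
\caption{Proportional Weights Recomputed from Samples}\label{alg:rec}
\begin{algorithmic}
\State \textbf{Input:} the prediction, the capacities $C$, and impressions arriving online
\For{each scale $V$ with $C(H_V)\le V$}
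  \State Let $\tilde\cI_V=(\tilde I_V,C|_{L_V})$, and compute weights $\alpha^V$ for it by Theorem~\ref{thm:azm}
  \State Set $\mathrm{score}(V)=C(H_V)+(1-\eps)\min\{R(\alpha^V,\tilde\cI_V),V\}-\eps V$
\EndFor
\State Choose the scale $V$ of largest score; if there is none, allocate nothing
\For{each arriving impression $i$}
  \State Offer $\eps C_a/V$ to each $a\in N_i\cap H_V$
  \State Split $1-\eps$ among $N_i\cap L_V$ in proportion to $\alpha^V$
  \State Discard whatever exceeds a capacity
\EndFor
\end{algorithmic}
\end{algorithm}

Each score is a lower bound on the value that its scale achieves on $(\hat I,C)$, and the scale nearest to the optimum has a near-optimal score. The details are in Appendix~\ref{app:upper}.

\section{Conclusions}

For adversarial arrival order, the results show the following.
\begin{itemize}
\item The capacity term in the guarantee of~\cite{LMRX} cannot be removed by a small prediction. Its best coefficient, as $\eps\to0$, is exactly $1$ for all sizes from that of the weights up to $o(n^2)$ bits.
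\item Under arbitrary capacity changes and with polynomially many impressions, every constant ratio strictly between $1-1/e$ and $1$ costs $n^{2\pm o(1)}$ bits.
\end{itemize}
These are worst-case statements. They do not address random arrival order and do not conflict with the experiments in~\cite{LMRX}. We have not determined the optimal ratio at intermediate values of $\eta_A/\opt$. For small relative changes, the size needed to improve on PW lies between the bounds of Theorems~\ref{thm:bounded} and~\ref{thm:upper}. Denser RS graphs with matchings of linear size would raise the lower bound.

\appendix

\section{Concentration and Information Inequalities}

\begin{fact}[Chernoff bounds]\label{fact:chernoff}
Let $S$ be a sum of independent random variables in $[0,1]$, and let $0<\eps\le1$. If $\E S\le M$, then $\Pr[|S-\E S|>\eps M]\le2e^{-\eps^2M/3}$. If $\E S\ge M$, then $\Pr[S<(1-\eps)M]\le e^{-\eps^2M/2}$.
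\end{fact}

We write $\MI$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats.

\begin{fact}[see \cite{CT}]\label{fact:info}
For finite random variables the following hold.
\begin{enumerate}
\item[(i)] If $Z_1,\dots,Z_k$ are independent given $D$, then $\sum_u\MI(Z_u;P\mid D)\le\MI(Z_1,\dots,Z_k;P\mid D)$.
\item[(ii)] (Pinsker) If $W$ takes values in $[0,g]$, then $\E_\mu W-\E_\nu W\le g\sqrt{\mathrm{KL}(\mu\|\nu)/2}$.
\end{enumerate}
\end{fact}

\section{Proofs for Arbitrary Capacities}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:gadgets}]
In the triangle, condition on $\pi(1),\dots,\pi(j-1)$ and on the algorithm's random bits. This fixes the allocation of impression $j$, while $\pi(k)$ is uniform in $Z^j$ for each $k\ge j$. So $\pi(k)$ receives at most $1/(g-j+1)$ from impression $j$ in expectation. Therefore
\[
\val(\mathrm{Tri}_g)\le\sum_{k=1}^g\min\Big\{1,\sum_{j\le k}\frac1{g-j+1}\Big\}
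\le1+g\int_0^1\min\Big\{1,\ln\frac1{1-z}\Big\}\,dz=1+(1-1/e)g .
\]

In the fork, let $y_k$ be the amount of impression $1$ given to $o_k$. The vector $y$ is independent of $J$, so $\E y_J\le1/K$. The advertisers $o_J$ and $f$ together receive at most $y_J+1$, and the others receive at most $K-1$. Hence $\val(\mathrm{Fork}_K)\le K+1/K$.
\end{proof}

All three lower bounds use the following game. Let $X$ be an ordered set of \emph{sites}, and let $\Omega\subseteq[t]\times X$. For each $(u,x)\in\Omega$, draw an independent outcome $Z_{u,x}=(Z^1_{u,x},\dots,Z^g_{u,x})$ of a gadget $\Gamma$. Let $P$ be a function of all these outcomes that takes at most $2^b$ values.

The steps $(x,j)\in X\times[g]$ occur in lexicographic order. Step $(x,j)$ reveals $Z^j_{u,x}$ for all $u$ with $(u,x)\in\Omega$. Each $(u,x)\in\Omega$ has a \emph{player}, who allocates impression $j$ of the copy $Z_{u,x}$ at step $(x,j)$. This allocation is a function of $P$ and of everything revealed up to and including that step. The player must always produce a feasible fractional matching of its copy. Let $W_{u,x}$ be the size of that matching.

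\begin{lemma}\label{lem:info}
For any players,
$\displaystyle\frac1{|\Omega|}\sum_{(u,x)\in\Omega}\E W_{u,x}\le\val(\Gamma)+g\sqrt{b/|\Omega|}$.
\end{lemma}

\begin{proof}
Let $D_{x,j}$ be everything revealed before step $(x,j)$, and put
\[
\iota_{u,x,j}=\MI(Z^j_{u,x};P\mid D_{x,j}).
\]
The variable $D_{x,j}$ consists of a prefix of each of the independent outcomes. Given $D_{x,j}$, the variables revealed at step $(x,j)$ are therefore independent. Fact~\ref{fact:info}(i) and the chain rule give
\begin{equation}\label{eq:total}
\sum_{u,x,j}\iota_{u,x,j}\le\sum_{x,j}\MI\big((Z^j_{u,x})_u;P\mid D_{x,j}\big)
=\MI\big((Z_{u,x})_{(u,x)\in\Omega};P\big)\le b\ln2 .
\end{equation}

Fix $(u,x)$, and abbreviate $Z^j=Z^j_{u,x}$ and $Z^{<j}=(Z^1,\dots,Z^{j-1})$. Let $Q_j=(P,D_{x,j})$ for $j\le g$, and let $Q_{g+1}$ consist of $P$ and everything revealed through step $(x,g)$. The player's $j$th move is a function of $Q_{j+1}$. Since $Q_j$ determines $Q_1,\dots,Q_{j-1}$ and $Z^{<j}$, the law $\mu$ of the trajectory $(Q_1,Z^1,\dots,Z^g,Q_{g+1})$ factors as
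\[
\mu(Q_1)\prod_{j=1}^g\mu(Z^j\mid Q_j)\,\mu(Q_{j+1}\mid Q_j,Z^j).
\]

We build an online algorithm for $\Gamma$ that has no prediction. It first samples $Q_1$ from $\mu$. When its input reveals $Z^j$, it samples $Q_{j+1}$ from $\mu(\cdot\mid Q_j,Z^j)$ and makes the player's move. If the pair $(Q_j,Z^j)$ has probability zero under $\mu$, it stops and allocates nothing further. Until it stops, its trajectory is a prefix of one in the support of $\mu$, so its matching is feasible. Its expected value is thus at most $\val(\Gamma)$.

Let $\nu$ be the law of the simulated trajectory. On the support of $\mu$, it is given by the product above with $\mu(Z^j\mid Z^{<j})$ in place of $\mu(Z^j\mid Q_j)$. Hence
\[
\mathrm{KL}(\mu\|\nu)=\sum_j\MI(Z^j;P,D_{x,j}\mid Z^{<j})=\sum_j\iota_{u,x,j}.
\]
The last equality holds because $D_{x,j}$ contains $Z^{<j}$ and is independent of $Z^j$ given $Z^{<j}$. The size of the matching is a function of the trajectory with values in $[0,g]$. By Fact~\ref{fact:info}(ii),
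\[
\E W_{u,x}\le\val(\Gamma)+g\sqrt{\tfrac12\textstyle\sum_j\iota_{u,x,j}}\ .
\]
Averaging over $\Omega$, the concavity of the square root and~\eqref{eq:total} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $\Omega=\{(u,x):x\in X_u\}$, so that $|\Omega|=rt$, and draw the outcomes $Z_{u,x}$. The impressions are the pairs $(x,j)\in X\times[g]$ in lexicographic order. There are three kinds of advertisers: \emph{old} ones $X\times O$, \emph{backups} $X\times F$, and a \emph{pool} $Y\times F$. Impression $(x,j)$ is adjacent to
\begin{itemize}
\item the old advertiser $(x,o)$ whenever $j$ is adjacent to $o$ in $\Gamma$;
\item every backup $(x,f)$ at its site;
\item the pool advertiser $(\phi_u(x),f)$ whenever $x\in X_u$ and $f\in Z^j_{u,x}$.
\end{itemize}
The past capacities $\hat C$ are $1$ on old advertisers and backups, and $0$ on the pool. For $u\in[t]$, obtain $C^u$ from $\hat C$ by moving the unit of capacity from $(x,f)$ to $(\phi_u(x),f)$, for every $x\in X_u$ and $f\in F$. Then $\|C^u-\hat C\|_1=2r|F|$.

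All these instances are perfect. At a site whose backups have capacity, the fixed edges can saturate the old advertisers, because $\Gamma$ has a perfect matching. The remaining $|F|$ impressions go to the backups. Under $C^u$, a site $x\in X_u$ instead uses a perfect matching of $Z_{u,x}$. Thus $\opt=g|X|$.

Now fix $u$ and $x\in X_u$. Suppose that an impression at $x$ is adjacent to a pool advertiser $(\phi_w(x),f)$ with positive capacity under $C^u$. Both ends of the edge $(x,\phi_w(x))\in M_w$ are then covered by $M_u$. The matchings are induced and disjoint, so $w=u$. The backups at $x$ have capacity zero. Hence the impressions at $x$, together with their neighbors of positive capacity, form exactly the copy $Z_{u,x}$.

Fix the random bits of the scheme. The prediction is a function of the outcomes and does not depend on $u$. The impressions up to $(x,j)$ are determined by what the game reveals through step $(x,j)$. So the algorithm, run with capacities $C^u$, is a valid player for each $(u,x)\in\Omega$. Sites outside $X_u$ contribute at most $g$ each. By Lemma~\ref{lem:info}, for uniformly random $u$ the expected value is at most
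\[
g(|X|-r)+r\Big(\val(\Gamma)+g\sqrt{b/(rt)}\Big)=\opt-r\Big(\loss(\Gamma)-g\sqrt{b/(rt)}\Big).
\]
This remains true after averaging over the random bits. Some fixed choice of $u$ and of the outcomes therefore satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rs}]
In both parts, $X$ and $Y$ are disjoint copies of boxes in $\mathbb{Z}^d$. The matchings are indexed by a set $U$ of vectors of equal Euclidean norm, and $M_u=\{(x,x+u):x\in X_u\}$. An edge determines $u$, so the matchings are disjoint.

Suppose that an edge $(x,x+w)$ with $w\ne u$ joins two vertices covered by $M_u$. Then $x\in X_u$, and $x+w=x'+u$ for some $x'\in X_u$. Since $\|u\|=\|w\|$,
\begin{equation}\label{eq:induced}
\langle x,u\rangle-\langle x',u\rangle=\langle u-w,u\rangle=\tfrac12\|u-w\|^2 .
\end{equation}
It suffices to choose $X_u$ so that~\eqref{eq:induced} is impossible. This property survives when $X_u$ is trimmed to exactly $r$ points.

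\medskip\noindent(a) Let $q=\lfloor(\log_2N)^{1/8}\rfloor$ and $d=\lfloor\log_2N/\log_2(2q)\rfloor$. For large $N$ we have $d\ge q^7$ and $d=O(\log N/\log\log N)$. Take $X=\{0,\dots,q-1\}^d$ and $Y=\{0,\dots,2q-1\}^d$. Then $|Y|\le N<(2q)^{d+1}$.

A Hamming ball of radius $d/q$ in $X$ has at most $2^dq^{d/q}\le4^d$ points. Greedy selection thus gives at least $(q/4)^d$ points of $X$ at pairwise Hamming distance more than $d/q$. Their squared norms take at most $dq^2\le2^d$ values. Let $U$ be the largest class of equal norm, so that $t=|U|\ge(q/8)^d$.

For uniform $x\in X$, the variance of $\langle x,u\rangle$ is at most $dq^4$. Let $X_u$ be the set of points where $\langle x,u\rangle$ is within $d/(4q)$ of its mean. By Chebyshev's inequality, $X_u$ misses at most a fraction $16q^6/d\le16/q$ of $X$. The left side of~\eqref{eq:induced} is at most $d/(2q)$, and the right side is larger than $d/(2q)$. So the matchings are induced, and we can take $r=\lceil(1-16/q)q^d\rceil\ge q^d/2$. Finally,
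\[
rt\ge\frac{q^{2d}}{2\cdot8^d}\ge\frac{N^2}{8q^2\,32^d}=N^{2-O(1/\log\log N)} .
\]

\noindent(b) Let $d$ be the largest multiple of $8$ with $(d+1)^d\le N$. Take $X=\{0,\dots,d-1\}^d$ and $Y=\{0,\dots,d\}^d$. Then $d=\Theta(\log N/\log\log N)$, $|Y|\le e|X|$ and $|X|\ge N/d^{O(1)}$.

Greedy selection gives $2^{\Omega(d)}$ vectors in $\{0,1\}^d$ at pairwise Hamming distance at least $d/4$. Let $U$ be the largest class of equal weight, so that $t=2^{\Omega(d)}$. The right side of~\eqref{eq:induced} lies in $[d/8,d/2]$.

Split the residues modulo $d$ into eight intervals of $d/8$ consecutive residues. Let $X_u$ be the set of points for which $\langle x,u\rangle\bmod d$ lies in the most frequent interval. Then $|X_u|\ge|X|/8$. The left side of~\eqref{eq:induced} is congruent modulo $d$ to an integer of absolute value less than $d/8$, so equality is impossible. With $r=|X|/8$ we get $rt\ge2^{\Omega(d)}N/d^{O(1)}=N^{1+\Omega(1/\log\log N)}$.
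\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g=\lceil\log_2n\rceil$ and $N=\lfloor n/(2g)\rfloor$. Apply Lemma~\ref{lem:lift} to $\mathrm{Tri}_g$ and the graph of Lemma~\ref{lem:rs}(a). There are at most $n$ impressions and at most $n$ advertisers. Add isolated advertisers of capacity zero to reach exactly $n$.

For an absolute constant $\kappa_0$ we have $rt\ge n^{2-\kappa_0/\log\log n}$. Taking $\kappa=\kappa_0+1$ gives $b/(rt)=o(1)$. Since $\opt=g|X|$, Lemma~\ref{lem:gadgets} yields
\[
\frac{\alg}{\opt}\le1-\frac r{|X|}\Big(\frac1e-\frac1g-\sqrt{\frac b{rt}}\Big)=1-\frac1e+o(1).\qedhere
\]
\end{proof}

\section{Proofs for Similar Instances}\label{app:similar}

\begin{proof}[Proof of Proposition~\ref{prop:pw}]
View an instance as the vector of its type counts and capacities. Both $R(\alpha,\cdot)$ and $\opt(\cdot)$ are nondecreasing in each coordinate, and a unit change alters either by at most $1$.

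Let $\eta^-$ be the total decrease and $\eta^+$ the total increase from $\hat\cI$ to $\cI$, so that $\eta^-+\eta^+=\eta_I+\eta_A$. Passing through the coordinatewise minimum of the two instances gives
\begin{equation}\label{eq:lip}
R(\alpha,\cI)\ge R(\alpha,\hat\cI)-\eta^-,\qquad\opt(\hat\cI)\ge\opt(\cI)-\eta^+ .
\end{equation}
This proves the first claim. In the second claim the two optima are equal, and so are the total capacities. Hence $\eta^-=\eta_A/2$, and the first inequality in~\eqref{eq:lip} suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
Choose an integer $K\ge2$ with $c<1-3/K$, and let $\Gamma=\mathrm{Fork}_K$. Put
\[
r=\Big\lfloor\frac n{2(K+1)}\Big\rfloor,\qquad t=\Big\lfloor\frac n2\Big\rfloor,\qquad X=[r],\qquad\Omega=[t]\times X .
\]
The impressions are $X\times[K+1]$ in lexicographic order. The advertisers are $X\times O$, further advertisers $p_1,\dots,p_t$, and isolated advertisers of capacity zero as padding. Impression $(x,j)$ has its old neighbors at site $x$ as in the gadget. It is adjacent to $p_u$ exactly when $Z^j_{u,x}=\{f\}$.

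The vector $\hat C$ is $1$ on $X\times O$ and $0$ elsewhere. The vector $C^u$ differs from it only in giving capacity $r$ to $p_u$. So $\eta_A=r$, and the optimum under $C^u$ is $(K+1)r$.

Exactly one impression at each site is adjacent to $p_u$, so each site sends at most one unit to $p_u$. With $p_u$ in the role of $f$, the algorithm run with $C^u$ is therefore a player for every $(u,x)$, once its random bits are fixed. Apply Lemmas~\ref{lem:info} and~\ref{lem:gadgets}, and average as in the proof of Lemma~\ref{lem:lift}. For some $u$ and some outcomes,
\[
\opt-\alg\ge r\Big(1-\frac1K-(K+1)\sqrt{\frac b{rt}}\Big).
\]
Since $rt=\Omega(n^2/K)$, there is $\beta>0$ such that $b\le\beta n^2$ makes the right side at least $r(1-2/K)$. For $\eps=1/(K(K+1))$, the guarantee would bound the loss by
$\eps\opt+c\eta_A=r(1/K+c)<r(1-2/K)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
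Choose an integer $K\ge2$ with $2c<1-3/K$, and let $\lambda=\lceil1/\delta\rceil$. Consider the instances built in the proof of Lemma~\ref{lem:lift} from $\mathrm{Fork}_K$ and the graph of Lemma~\ref{lem:rs}(b), with $N=\lfloor n/(K+2)\rfloor$. They have $\eta_A=2r$, and they use $n'=(K+1)|X|+|Y|\le n$ advertisers.

Enlarge both the past and the current instance as follows. Add $\lambda$ to the capacity of each of these $n'$ advertisers. For each of them, put $\lambda$ impressions adjacent only to it at the front of the sequence. Then add isolated advertisers of capacity zero to reach $n$. The enlarged instances are perfect and still have $\eta_A=2r$. Each of the $n'$ advertisers has past capacity at least $\lambda$ and changes by at most $1$, so the condition on $\delta$ holds. The enlarged optimum is
\[
(K+1)|X|+\lambda n'\le\Lambda r,\qquad\text{where }\Lambda=8(K+1)+8\lambda(K+4).
\]

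A scheme for the enlarged instances gives one for the original instances. Simulate it, keep only its allocations of original impressions, and discard whatever exceeds the original capacities. Suppose an advertiser with original capacity $C_a$ receives $z$ from original impressions. It then contributes at most $\lambda+\min\{z,C_a\}$ to the enlarged value and exactly $\min\{z,C_a\}$ to the new one. The optimum falls by exactly $\lambda n'$, so the loss $\opt-\alg$ does not increase.

For small enough $\kappa$, the assumption $b\le n^{1+\kappa/\log\log n}$ gives $b/(rt)=o(1)$. By Lemmas~\ref{lem:lift} and~\ref{lem:gadgets}, for large $n$ some enlarged pair has loss at least $r(1-2/K)$. For $\eps=1/(K\Lambda)$, the guarantee would bound the loss by $r(1/K+2c)<r(1-2/K)$, a contradiction.
\end{proof}

\section{The Proof for Theorem~\ref{thm:upper}}\label{app:upper}

We prove the bound with $1-7\eps$ for $\eps<1/7$. Rescaling $\eps$ then gives the theorem. For a scale $V$ and capacities $C$, let $\cI_V$ be the instance $(\hat I,C)$ with the heavy advertisers deleted. Let $\cA_V$ be the set from Theorem~\ref{thm:azm} for the advertisers $L_V$. Recall that $\tilde\cI_V=(\tilde I_V,C|_{L_V})$.

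\begin{lemma}\label{lem:sample}
For each scale $V$ there is a sample with at most $2ns/\eps$ edges to $L_V$ such that, for all $\alpha\in\cA_V$ and all $C$,
\[
\big|\min\{R(\alpha,\tilde\cI_V),V\}-\min\{R(\alpha,\cI_V),V\}\big|\le\eps V .
\]
\end{lemma}

\begin{proof}
Keep each impression independently with probability $1/k_V$. Light advertisers have degree less than $V/\eps$, so the expected number of sampled edges to $L_V$ is at most $nV/(\eps k_V)\le ns/\eps$. By Markov's inequality, the size bound fails with probability at most $1/2$. If $k_V=1$, the two instances agree apart from isolated impressions. Assume from now on that $k_V=V/s$.

For $B\subseteq L_V$, let $\ell(\alpha,B)$ be the total amount that the weights $\alpha$ offer to $B$ in $\cI_V$, before anything is discarded. Define $\tilde\ell(\alpha,B)$ in the same way for $\tilde\cI_V$. Neither depends on $C$. The variable $\tilde\ell/k_V$ is a sum of independent variables in $[0,1]$ with mean $\ell/k_V$.

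Apply Fact~\ref{fact:chernoff} with $M=s$, using its first part if $\ell\le V$ and its second part otherwise. In both cases
\begin{equation}\label{eq:load}
\big|\min\{\tilde\ell(\alpha,B),V\}-\min\{\ell(\alpha,B),V\}\big|\le\eps V
\end{equation}
fails with probability at most $2e^{-\eps^2s/3}$. There are at most $(2T)^n$ pairs $(\alpha,B)$. By the choice of $s$, inequality~\eqref{eq:load} holds for all of them with probability at least $3/4$. So some sample satisfies both this and the size bound.

For every $C$ we have $R(\alpha,\cI_V)=\min_{B\subseteq L_V}\{\ell(\alpha,B)+C(L_V\setminus B)\}$. Hence
\[
\min\{R(\alpha,\cI_V),V\}=\min_{B\subseteq L_V}\min\big\{\min\{\ell(\alpha,B),V\}+C(L_V\setminus B),\ V\big\},
\]
and the same identity holds for $\tilde\cI_V$ with $\tilde\ell$. The claim follows from~\eqref{eq:load}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The predictor uses the samples of Lemma~\ref{lem:sample} and omits impressions with no light neighbor. Each of the $O(\log\hat m)$ scales takes $O(n+\eps^{-1}ns\log n)$ bits, and $s=O(\eps^{-2}n\log(n/\eps))$. This gives the stated size. Algorithm~\ref{alg:rec} applies Theorem~\ref{thm:azm} to $O(\log\hat m)$ instances of size polynomial in $n$ and $\hat m$, so it runs in polynomial time.

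Consider first the instance $(\hat I,C)$, and write $\opt_0$ for its optimum. Let $V$ be any scale with $C(H_V)\le V$. An impression offers at most $\eps$ in total to heavy advertisers, so the allocation at this scale is feasible. A heavy advertiser $a$ is offered at least $(V/\eps)(\eps C_a/V)=C_a$ and is filled. The light advertisers accept at least $(1-\eps)R(\alpha^V,\cI_V)$. By Lemma~\ref{lem:sample}, the value at scale $V$ is at least $\mathrm{score}(V)$.

Suppose that $\opt_0>0$. Since $\opt_0$ is an integer at most $\hat m$, there is a scale with $\opt_0\le V<2\opt_0$. We claim that $C(H_V)\le V$. Otherwise, let every impression offer $C_a/C(H_V)$ to each of its heavy neighbors $a$. After discarding the excess, this is a feasible solution of value at least $\min\{C(H_V),V/\eps\}>V\ge\opt_0$, which is impossible.

Let $\opt_L=\opt(\cI_V)$. Then $\opt_L\le V$ and $C(H_V)+\opt_L\ge\opt_0$. By Theorem~\ref{thm:azm}, some $\alpha^*\in\cA_V$ satisfies $(1-\eps)\opt_L\le R(\alpha^*,\cI_V)\le V$. Also
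\[
R(\alpha^V,\tilde\cI_V)\ge(1-\eps)\opt(\tilde\cI_V)\ge(1-\eps)R(\alpha^*,\tilde\cI_V).
\]
Applying Lemma~\ref{lem:sample} to $\alpha^*$ gives
\[
\min\{R(\alpha^V,\tilde\cI_V),V\}\ge(1-\eps)\min\{R(\alpha^*,\tilde\cI_V),V\}\ge(1-\eps)^2\opt_L-\eps V .
\]
Consequently
\[
\mathrm{score}(V)\ge C(H_V)+(1-\eps)^3\opt_L-2\eps V\ge(1-7\eps)\opt_0 .
\]
The algorithm chooses the largest score, so its value on $(\hat I,C)$ is at least $(1-7\eps)\opt_0$. This also holds trivially when $\opt_0=0$.

Finally, the chosen scale and weights do not depend on $I$, and the offers of an impression depend only on its type. Adding an impression therefore cannot lower the algorithm's value, and removing one lowers it by at most $1$. The argument for~\eqref{eq:lip}, applied to $(\hat I,C)$ and $(I,C)$, gives $\alg\ge(1-7\eps)\opt-\eta_I$.
\end{proof}

\end{document}
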